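\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb F_2}
\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathcal M}
\newcommand{\Ent}{\mathsf H}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Memory Capacity and Lifetime of Gauged Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constant factors, how much a short-range neural network can
remember when its synapses are thermally fluctuating gauge variables.
In every dimension $D\ge2$ we construct a $Z(2)$ gauge network of side $L$, with
bounded but spatially nonuniform couplings, that keeps $cL^{D-1}$ bits for a time
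$\exp(cL^{D-1})$. The dynamics is heat-bath dynamics at a fixed low temperature,
started from the Gibbs state conditioned on the stored pattern.
The memory survives every perturbation of a prescribed finite range whose terms
are small compared with the temperature, including a weak Hopfield term.
Both orders are optimal.
More generally, the information $I(t)$ shared by two equilibrium configurations
a time $t$ apart obeys the sum rule $\int_0^\infty I(e^{r^{D-1}})\,dr\le CL^D$.
Up to constants, each nonincreasing profile on $1\le r\le L$ allowed by this rule
is reached or exceeded by one of our networks.
\end{abstract}

\section{Introduction}

In the Hopfield model the patterns are written in frozen synapses.
Matsui \cite{Matsui} proposed to let the synapses evolve as $Z(2)$ gauge
variables, with an energy made of the Hopfield term and of products of synapses
around closed loops. He suggested that local symmetry is connected with
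long-term memory, and he left the process of forgetting for later study.
Once the synapses are exposed to noise, no part of the network is a safe place
for a pattern. Two questions arise.

\medskip\noindent
(1) How many bits can a network of given size keep, and for how long, if its
couplings are not finely tuned?

\medskip\noindent
(2) Which forgetting curves are possible? In other words, how can one network
divide its volume between short-term and long-term memories?

\medskip\noindent
We answer both, up to constant factors, for networks with bounded short-range
interactions under heat-bath dynamics, allowing the couplings to vary in space.
In a volume $V=L^D$ at a fixed low temperature, the largest amount of information
that can be kept for a time $t$ is of order
\begin{equation}\label{law}
 V/(\log t)^{1/(D-1)},\qquad 2\le t\le \exp(cL^{D-1}).
\end{equation}
In three dimensions this is $V/\sqrt{\log t}$. Thus a bit of lifetime $t$ costs a
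volume $(\log t)^{1/(D-1)}$. The answer to (2) is that, in equilibrium, these
costs add up over all lifetimes.

In Sect.~2 we recall the model and the earlier work, and state the results.
In Sect.~3 we construct the network, and in Sect.~4 we prove that it remembers.
In Sect.~5 we prove the upper bounds. Sect.~6 lists what remains open.

\section{Gauged neural network}

Let $D\ge2$, $\Lambda=\{0,\dots,L-1\}^D$ and $V=L^D$. Distances are measured in
the maximum norm. Each site carries a neuron $S_x=\pm1$. Each link $(x,x+\mu)$ in
$\Lambda$ carries a synapse $J_{x\mu}=\pm1$, which we assign to the site $x$.
We write $X=(S,J)$. An energy is \emph{$(R,b)$-local} if it has the form
$\sum_xE_x$, where $|E_x|\le b$ and $E_x$ depends only on the variables within
distance $R$ of $x$.

The Gibbs distribution of an energy $E$ is $\pi\propto e^{-\beta E}$. In the
dynamics $(X_t)$, each variable is resampled at rate one from its conditional law
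under $\pi$. This is the noisy threshold rule of \cite{Matsui}, with logistic
noise and asynchronous updates. For a gauge-invariant energy the averages
$\langle S_x\rangle$ and $\langle J_{x\mu}\rangle$ vanish, so we measure memory
by mutual information:
\[
 I(t)=I(X_0;X_t)\ \text{ with }X_0\sim\pi,\qquad
 I_{\max}(t)=\max_{\text{law of }X_0}I(X_0;X_t).
\]
We call $I$ the \emph{forgetting curve}. It is nonincreasing, and $I\le I_{\max}$.

A \emph{loop network} is a gauge-invariant energy
\begin{equation}\label{E0}
 E_0=-\sum_{\mathcal C}\ \prod_{(x,\mu)\in\mathcal C}J_{x\mu}.
\end{equation}
Here $\mathcal C$ runs over a family of closed lattice paths of length at most
$K_0$, of which at most $K_0$ start at any site. We study $E=E_0+U$ under the
condition
\begin{equation}\label{star}
 \beta\ge\beta_0,\qquad \beta U\text{ is }(R,\delta_0)\text{-local}.
\end{equation}
No sign or symmetry is required of $U$. For example, $U$ may contain the Hopfield
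term $-\lambda\sum S_{x+\mu}J_{x\mu}S_x$, the plaquette term of Model~I of
\cite{Matsui}, external stimuli and quenched disorder, provided all are weak.

\subsection{Earlier work}

The phases of gauged networks, and their learning and recall, were studied by
mean field theory and simulations in \cite{KMS,TNM}. The closest rigorous results
concern self-correcting memories; see Table~1.
Stahl, Placke, Khemani and Li \cite{SPKL} proved that the three-dimensional
$Z(2)$ gauge theory has a memory time $e^{\Omega(L)}$ even with a weak Higgs
coupling. Thorngren \cite{Thorngren} approached stability under perturbations by
gauge averaging. Balasubramanian, Davydova, Lin and Thorngren \cite{BDLT} built a
two-dimensional model that is stable under noise and perturbations. Its number of
bits and the logarithm of its lifetime grow as some positive powers of $L$.

For ground-state codes, the tradeoff between the number of bits and the distance
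is bounded in \cite{BPT}; see also \cite{Yoshida}. Lin, Wills and Hsieh
\cite{LWH} attain it with $cL^{D-1}$ bits and an energy barrier $cL^{D-1}$, by
subdividing a good code into long wires. An energy barrier does not give a
lifetime, however, and bare wires break at every positive temperature.
For quantum memories in $D\ge3$, where the corresponding bounds are of order
$L^{D-2}$, Yuan \cite{Yuan} reaches them at fixed temperature up to
polylogarithmic factors.

\begin{center}
Table 1. Classical memories of side $L$ at fixed temperature (orders of magnitude).\\[3pt]
\begin{tabular}{|l|c|c|c|c|}
\hline
Model & $D$ & Bits & Proved $\log$(lifetime) & Perturbations\\
\hline
$Z(2)$ gauge theory \cite{SPKL} & $3$ & $1$ & $L$ & Higgs term\\
\hline
Hierarchical model \cite{BDLT} & $2$ & some power of $L$ & some power of $L$ & local\\
\hline
Subdivided codes \cite{LWH} & $\ge2$ & $L^{D-1}$ & --- & ---\\
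\hline
Theorem 1 & $\ge2$ & $L^{D-1}$ & $L^{D-1}$ & local\\
\hline
\end{tabular}
\end{center}

\subsection{Results}

The flux of a plaquette is the bit $u\in\F$ defined by $\prod J=(-1)^u$.

\begin{theorem}\label{T1}
For every $D\ge2$ and $R\ge1$ there are positive constants
$c,K_0,L_0,\beta_0,\delta_0$ with the following property. For every $L\ge L_0$
there are a loop network $E_0$, a set of $N\ge cL^{D-1}$ plaquettes with fluxes
$u\in\F^N$, and a set $\M\subset\F^N$ of at least $2^{N/2}$ patterns, such that
the following holds whenever \eqref{star} does.
If $\xi\in\M$ and $X_0\sim\pi(\,\cdot\mid u=\xi)$, then with probability at least
$1-e^{-N}$ the pattern $\xi$ is the unique element of $\M$ nearest to $u(X_t)$ for
all $t\le e^N$.
\end{theorem}

The network does not depend on $\xi$, $\beta$ or $U$. The next theorem applies to
every short-range network, gauge invariant or not.

\begin{theorem}\label{T2}
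If $\beta E$ is $(R,b)$-local, then there is $C=C(D,R,b)$ such that for $t\ge2$
\begin{equation}\label{cap}
 I_{\max}(t)\le\frac{CV}{(\log t)^{1/(D-1)}},\qquad
 I_{\max}(t)\le\frac{e^{CL^{D-1}}}{t},
\end{equation}
and
\begin{equation}\label{sum}
 \int_0^\infty I\big(e^{r^{D-1}}\big)\,dr\le CV .
\end{equation}
\end{theorem}

By \eqref{cap}, no memory outlives $\exp(CL^{D-1})$, and only $O(L^{D-1})$ bits
can live as long as $\exp(cL^{D-1})$. So Theorem~\ref{T1} is optimal in both
respects. The sum rule \eqref{sum} shows that the forgetting curve of one network
cannot follow \eqref{law} on all time scales at once, since
$\int_1^L V\,dr/r=V\log L$. There is no further obstruction.

\begin{theorem}\label{T3}
For every $D\ge2$ and $R\ge1$ there are positive constants
$c,K_0,L_0,\beta_0,\delta_0$ with the following property. Let $L\ge L_0$, and let
$f:(0,L]\to[0,\infty)$ be nonincreasing with $\int_0^Lf\le V$. Then there is a
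loop network such that, whenever \eqref{star} holds,
\[
 I\big(e^{c\,r^{D-1}}\big)\ge c\,f(r)\qquad\text{for all }1\le r\le L .
\]
\end{theorem}

Taking $f=(V/r_0)\mathbf 1_{(0,r_0]}$ and comparing with \eqref{cap} gives
\eqref{law}.

\section{New network with protected wires}

We put an expander code on a hyperplane and run its connections through the
bulk. This is the wiring problem of Kolmogorov and Barzdin \cite{KB}. The wires
already fill a positive fraction of the volume, so we cannot afford to thicken
them. Instead we add a sparse system of redundant checks at every second length
scale. At the scales in between we add redundant bits, which create local
symmetries that hide the wires from perturbations.

The alternation of two dual steps comes from \cite{BDL}; see also \cite{BDLT}.
The replacement of a bit of large degree by an expander comes from \cite{PY}.
The point of our construction is that the wires keep a fixed positive density,
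however many scales are used. Below, $C$ denotes constants independent of $L$,
which may change from line to line.

\subsection{Parity checks in space}

We consider matrices over $\F$ whose rows (checks) and columns (bits) are placed
at sites of $\Z^D$. Rows and columns are the \emph{nodes} of a bipartite graph,
with one \emph{edge} for each nonzero entry. The \emph{range} is the largest
length of an edge. We write $|s|$ for the Hamming weight of a vector, $\supp s$
for the set of sites where it is nonzero, and $\Gamma^\rho$ for the
$\rho$-neighborhood of a set of sites $\Gamma$. Let $\Pi=\{x_D=0\}$.

We call $H$ \emph{$(w,\rho)$-tight} if the following holds. Whenever
\[
 Hx=s+s',\qquad |s|\le w,\qquad \dist(\supp s,\ \supp s'\cup\Pi)>\rho,
\]
there is $y$ supported in $(\supp s)^\rho$ with $Hy=s$. That is, a small isolated
group of violated checks can be repaired locally. Tightness persists when $w$
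decreases or $\rho$ increases.

We call $H'$ a \emph{$\rho$-extension} of $H$ if $H'=\Phi(H\oplus Q)\Psi$, where
$\Phi,\Psi$ are invertible, $Q$ has at most one nonzero entry in each row and each
column, and $\Phi^{\pm1},\Psi^{\pm1},Q$ have range at most $\rho$. This relation
is preserved by transposition. Extensions can be composed, and their parameters
$\rho$ add.

\begin{lemma}\label{Lext}
Let $H'$ be a $\rho$-extension of $H$, and suppose that at most $m$ rows of $H$
lie within distance $\rho$ of any site. If $H$ is $(mw,\sigma)$-tight with
$\sigma\ge\rho$, then $H'$ is $(w,\sigma+2\rho)$-tight.
\end{lemma}

\begin{proof}
Let $H'x=s+s'$ as in the definition. Then
$(H\oplus Q)\Psi x=\Phi^{-1}s+\Phi^{-1}s'$. The support of $\Phi^{-1}s$ is farther
than $\sigma$ from $\Pi$ and from that of $\Phi^{-1}s'$. The $H$-component of
$\Phi^{-1}s$ has weight at most $mw$, so it equals $Hy_1$ with $y_1$ supported in
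$(\supp s)^{\rho+\sigma}$. Its $Q$-component is carried by nonzero rows of $Q$, so
it equals $Qy_2$ with $y_2$ supported in $(\supp s)^{2\rho}$.
Take $y=\Psi^{-1}(y_1\oplus y_2)$.
\end{proof}

We use three operations and their transposes.

\medskip\noindent
(O1) Append a row that is a sum of existing rows.

\noindent
(O2) Replace a row by a tree. Each vertex of the tree becomes a row. Each edge of
the tree becomes a new column, which belongs to the two rows that it joins. Each
entry of the old row is given to one vertex. Subdividing an edge of the bipartite
graph by an even number of nodes is a special case.

\noindent
(O3) Move a node.

\medskip\noindent
Suppose that operations of one kind are done simultaneously, and that the nodes
involved in each lie within distance $\rho$ of one another. Then the result is a
$\rho$-extension. This is clear for (O3), and for (O1) we take $Q=0$. For (O2),
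root the tree and replace each row by the sum over its subtree. The root gives
back the old row. Every other row now contains exactly one new column, and column
operations clear its old entries.

Suppose also that some columns are designated as \emph{terminals}. When a terminal
is replaced by a tree, one of its copies remains the terminal. Then the three
operations and their transposes preserve the projection of $\ker H$ on the
terminals, provided that no appended column has a terminal among its summands.

\subsection{Wires}

A \emph{wire} is a sequence of sites $\omega_i(0),\dots,\omega_i(T_i)$, with steps
of length at most one and both ends on $\Pi$. A family of wires has
\emph{congestion} at most $\kappa$ if each site equals $\omega_i(t)$ for at most
$\kappa$ pairs $(i,t)$.

\begin{proposition}\label{Pwire}
There are constants $A=A(D)\ge1$ and $C=C(D,\kappa)$ with the following property.
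For every finite family of wires with $1\le T_i\le T$ and congestion at most
$\kappa$, there is a matrix $H$ of range at most $C$, with at most $C$ nodes per
site and all nodes within distance $CT$ of the wires. It has terminals
$\mathrm{in}_i$ at $\omega_i(0)$ and $\mathrm{out}_i$ at $\omega_i(T_i)$, and

\noindent
{\rm(i)} the projection of $\ker H$ on the terminals is
$\{\mathrm{in}_i=\mathrm{out}_i\text{ for all }i\}$;

\noindent
{\rm(ii)} $H$ and $H^{\mathsf T}$ are $(w,Cw^A)$-tight for every $w\ge1$.
\end{proposition}

\begin{proof}
Fix $\Delta\ge3$ such that, on any number of vertices, there is a multigraph of
degree at most $\Delta-1$ in which each set $Y$ of at most half of the vertices has
at least $|Y|$ outgoing edges. Bounded-degree expanders with repeated edges will
do. We call these graphs \emph{clumps}. Put $K=1+2\cdot3^D(D\Delta+2)$.
Until the last paragraph of the proof, the constants $C$ do not depend on the
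large integer $\ell_0=\ell_0(D,\kappa)$, which is chosen after them.

\medskip\noindent\emph{Scales and marks.}
Let $\ell_k=\ell_{k-1}^{\,a}$ with $a=D(2D+6)+1$. Partition $\Z^D$ by nested grids
into \emph{$k$-cells} of side $\ell_k$ and, for $k\ge1$, \emph{$k$-tiles} of side
$\ell_{k-1}^{2D+6}$. Two cubes of one grid are adjacent if they touch, possibly at
a corner.

On each wire, cut the integer times in $[\ell_k,T_i-\ell_k]$ into consecutive
intervals of $\ell_k$ times, and discard the remainder. Choose one time in each
interval, and call it a \emph{$k$-mark}. For $k\ge1$, a $k$-tile contains
$\omega_i(t)$ for at most $\kappa\ell_{k-1}^{D(2D+6)}\le\ell_k$ pairs $(i,t)$.
Hence any $m$ intervals meet at least $m$ tiles. By Hall's theorem we may choose
all the $k$-marks of all the wires in distinct $k$-tiles.

The $k$-marks and the two ends of a wire are its \emph{$k$-stations}. Consecutive
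$k$-stations are less than $3\ell_k$ apart in time. In particular, a $(k-1)$-mark
lies strictly between any $k$-mark and either end.

\medskip\noindent\emph{Layouts.}
A \emph{$k$-layout} is a matrix with the following properties.

\noindent
(L1) Its degrees are at most $\Delta$ and its range is at most $3\ell_k$.

\noindent
(L2) Its nodes are \emph{end nodes}, \emph{trunk nodes} or \emph{auxiliary nodes}.
End nodes belong to ends and trunk nodes belong to $k$-marks. Each station has at
most two nodes, placed at its site. Each $k$-cell contains at most $K$ auxiliary
nodes.

\noindent
(L3) No auxiliary node is joined to an end node. An edge with no auxiliary
endpoint either stays at one station or is a \emph{trunk edge}, which joins
consecutive stations of a wire. Each such pair of stations has at most one trunk
edge.

\medskip
If $\ell_k>T$, let $H_k$ consist of the terminals and the rows
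$\mathrm{in}_i+\mathrm{out}_i$, placed at $\omega_i(0)$. This is a $k$-layout with
only end nodes. Starting from the smallest such $k$, we build $H_{k-1}$ from $H_k$
in four steps. We describe them for even $k$. For odd $k$ we exchange the roles of
rows and columns. Write $\ell=\ell_k$, $\ell'=\ell_{k-1}$ and $d=(\ell')^{D+2}$.
A tile means a $k$-tile.

\medskip\noindent\emph{Step 1: redundant checks.}
Let $B$ be a $k$-cell with $\dist(B,\Pi)>3\ell$ that contains $m\ge1$ rows, and let
$H_B$ be the matrix of these rows. Note that $m\le K+2\kappa\ell^D$. Choosing
columns greedily, we find a $\lceil d\log_2(m+1)\rceil\times m$ matrix in which
every set of at most $d$ columns is independent. Repeat each of its rows $d$ times
to get $A_B$. Then
\begin{equation}\label{hash}
 |v|+|A_Bv|>d\qquad\text{for every }v\ne0,
\end{equation}
and $A_B$ has at most $h=C(\ell')^{2D+4}\log\ell'$ rows. Append the rows of
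$A_BH_B$ and place them in $B$. They involve no end nodes.

\medskip\noindent\emph{Step 2: clumps.}
Replace each column that is not an end node by copies at the same site, one for
each row that contains it (one copy if there is no such row). Identify the copies
with the vertices of a clump. For each edge of the clump, add a \emph{clump row}
equal to the sum of its two copies. This is the transpose of (O2) on a spanning
tree, followed by (O1). Call the resulting matrix $H^\flat$.

\medskip\noindent\emph{Step 3: short edges.}
Subdivide each trunk edge by inserting two nodes at every $(k-1)$-mark strictly
between its stations. These are the new trunk nodes. Subdivide each old edge
that has an auxiliary endpoint along a shortest chain of adjacent tiles, with two
nodes per tile.

Next, replace each row of $A_BH_B$ by a path, as in (O2). The path runs once
through all the tiles within distance $3\ell$ of $B$, passing from each tile to an
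adjacent one. It has one vertex in each tile. For each entry of the row in that
tile it has one further vertex there, which receives the entry. Each new column is
placed at one of its two vertices.

Now declare all nodes auxiliary, except the end nodes and the new trunk nodes.
All degrees are at most $\Delta$. Every edge with an auxiliary endpoint joins equal
or adjacent tiles. No such edge reaches an end node, since a $(k-1)$-mark
separates each $k$-mark from the ends. Before Step~1, a tile held at most $K+2$
nodes other than end nodes, and only $7^D$ cells lie within distance $3\ell$ of it.
So it now holds at most $Ch\le M:=(\ell')^{2D+5}$ auxiliary nodes.

\medskip\noindent\emph{Step 4: spreading.}
A tile is a cube of $M^D$ cells of side $\ell'$. Move its $j$-th auxiliary node
into the cell whose index is $(j,\dots,j)$ modulo $M$. Route each edge with an
auxiliary endpoint through these small cells, by changing the first coordinate
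monotonically to its final value, then the second, and so on. Subdivide the edge
by two auxiliary nodes in each cell of its route.

Consider an edge between auxiliary nodes numbered $j$ and $j'$. Since $D\ge2$,
each cell on its route has a coordinate congruent to $j$ or to $j'$ modulo $M$.
The tile of that cell is equal or adjacent to the tiles of both endpoints. Hence at
most $3^DD\Delta$ such routes pass through a given cell. A tile has at most one
$k$-mark, so at most two edges lead from its auxiliary nodes to trunk nodes. These
contribute at most $2\cdot3^D$ further routes through a cell.

Each $(k-1)$-cell therefore contains at most $K$ auxiliary nodes. The result
$H_{k-1}$ is a $(k-1)$-layout, with the same $K$ and $\Delta$. It is a
$C\ell$-extension of $H_k$, and its kernel has the same projection on the
terminals.

\medskip\noindent\emph{Tightness of one step.}
We claim that $H_{k-1}$ is $(d,C_1\ell)$-tight for a large constant $C_1$. Let
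$H_{k-1}x=s+s'$ as in the definition. Every clump, tree and row above has diameter
at most $C\ell$. So, for large $C_1$, all vectors derived below from $s$ stay more
than $4\ell$ away from $\Pi$ and from those derived from $s'$.

The matrix $H_{k-1}$ arises from $H^\flat$ by replacing each row by a tree and
moving nodes. Summing over each tree gives $H^\flat x^\flat=\bar s+\bar s'$ with
$|\bar s|\le d$, where $x^\flat$ is the restriction of $x$ to the columns of
$H^\flat$. In each clump choose a majority value of $x^\flat$. The number of copies
that differ from it is at most the number of violated rows of that clump. Write
the indicator of these minority copies as $y+y'$, according as the violated rows of
the clump belong to $\bar s$ or to $\bar s'$. Then $x^\flat+y+y'$ is constant on
clumps, so it represents a vector $\bar x$ on the columns of $H_k$. Moreover
\[
 H^\flat(x^\flat+y+y')=(\bar s+H^\flat y)+(\bar s'+H^\flat y').
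\]
The two terms on the right are far apart, so each vanishes on the clump rows. A
copy lies in at most one row other than clump rows. Hence
$|\bar s+H^\flat y|\le|\bar s|\le d$.

If $\bar s+H^\flat y$ were nonzero in a $k$-cell $B$, then Step~1 was applied to
$B$, and the restriction of this vector to $B$ would be
$(H_B\bar x,A_BH_B\bar x)$. This contradicts \eqref{hash}. Thus
$\bar s=H^\flat y$. It follows that $s+H_{k-1}y$ has even weight on every tree, and
it is carried by trees near $\supp s$. An even set of vertices of a tree is the
boundary of a set of edges. Adding the corresponding columns to $y$ proves the
claim.

\medskip\noindent\emph{Conclusion.}
Let $H=H_0$. For every $k\ge1$ it is a $C\ell_{k-1}$-extension of $H_{k-1}$, which
has at most $K+2\kappa$ nodes per site. Since
$C\ell_{k-1}^{D}\cdot\ell_{k-1}\le\ell_{k-1}^{D+2}$, Lemma~\ref{Lext} shows that
$H$ is $(\ell_{k-1},C\ell_k)$-tight for even $k$, and that $H^{\mathsf T}$ is so for
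odd $k$. This includes the case $\ell_{k-1}>T$, in which all nodes of $H_{k-1}$ lie
on $\Pi$ and its tightness is trivial.

Given $w$, take the least $k\ge1$ with $\ell_{k-1}\ge w$, and use $k$ and $k+1$.
As $\ell_{k+1}\le\max(\ell_0,w^a)^{a^2}$, we get (ii) with $A=a^3$. Property (i)
held at the start and was preserved. Finally, nodes leave the wires only in steps
with $\ell_k\le T$, and by at most $C\ell_k$ in step $k$. So all nodes lie within
distance $CT$ of the wires.
\end{proof}

\subsection{The network}

We use two known facts.

\medskip\noindent
-- There are an integer $q$ and a number $0<\alpha\le1/100$ such that, for each
large even $N$, some $(N/2)\times N$ matrix $P$ with at most $q$ nonzero entries per
row and column satisfies
\begin{equation}\label{exp}
 |Pu|\ge|u|\qquad\text{whenever }|u|\le\alpha N .
\end{equation}
This is the unique-neighbor property of random expander codes \cite{SS}.

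\medskip\noindent
-- Each permutation of $\{0,\dots,n-1\}^{D-1}$ can be carried out in $2Dn$ rounds
of disjoint exchanges of nearest neighbors \cite{ACG}.

\medskip\noindent
Let $n$ be large and even, $N=n^{D-1}$ and $\M=\ker P$. Then $|\M|\ge2^{N/2}$, and
distinct patterns differ in more than $\alpha N$ bits. Place the columns of $P$ at
distinct sites of $\{0,\dots,n-1\}^{D-1}\times\{0\}\subset\Pi$, and do the same for
the rows.

By K\"onig's theorem the edges $e=(v,c)$ of $P$, where $v$ is a column and $c$ a
row, split into $q$ matchings. Extend each matching to a permutation. The wire of
$e$ starts at $v$, rises one layer per round while it follows the exchanges, and
then descends straight to $c$. Put $\eta=\alpha/16$, and take
$q'=\lceil(q+2)/\eta\rceil$ copies $(e,j)$ of each wire. The length is $4Dn$ and
the congestion is at most $2qq'$. Let $H$ be given by Proposition~\ref{Pwire}.

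Add a bit $u_v$ at each $v$, and a bit $z_e$ at $c$ for each $e=(v,c)$. Add the
checks
\begin{equation}\label{surf}
 \mathrm{in}_{e,j}+g_{e,j}u_v,\qquad
 \mathrm{out}_{e,j}+g_{e,j}z_e,\qquad
 \sum_{e\ni c}z_e .
\end{equation}
Each involves a single site of $\Pi$ and is placed there. The coefficients
$g_{e,j}\in\F$ will be fixed in Lemma~\ref{Lg}. Call the whole matrix $G$.

We now realize $G$ by synapses. Cut $\Lambda$ into blocks of a large constant side,
with smaller blocks at the boundary. Index them by a cube $\Omega\subset\Z^D$.
We can take $n\ge cL$ such that all nodes of $G$ belong to complete blocks. Then
$|\Omega\cap\Pi|\le CN$. Give each column of $G$ a plaquette inside its block, no
two sharing a link, and identify the bit with the flux of the plaquette.

The product of the plaquettes in a check is a product of synapses along a closed
path of bounded length: go to each plaquette, around it, and back the same way.
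These paths define a loop network \eqref{E0}, with
\[
 E_0=2|Gx|+\text{const}.
\]
We use the flux of each chosen plaquette as a coordinate in place of one of its
links. All other synapses, and all neurons, are regarded as zero columns of $G$.
Then $X\leftrightarrow x$ is a bijection within each block. In Sects.~4.1 and 4.2,
a site means a site of $\Omega$, and $R_1\ge R$ is a constant that bounds the range
of $G$.

\section{Memory at low temperature}

Let $n_p(x)$ be the number of violated checks at $p\in\Omega$, and let $U_p$ be the
sum of the terms of $U$ centered in the block $p$. Then
$|\beta U_p|\le\delta_1=C\delta_0$. Define $\varphi_p$ by
\[
 \exp(-2\beta n_p-\beta U_p+\delta_1)=\mathbf 1\{n_p=0\}+\varphi_p .
\]
It depends only on the bits within distance $R_1$ of $p$, and
\[
 0\le\varphi_p\le\varepsilon:=\max\big(e^{2\delta_1}-1,\ e^{2\delta_1-2\beta_0}\big).
\]
We can make $\varepsilon$ as small as we wish by the choice of $\beta_0$ and
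$\delta_0$. For a set of \emph{faults} $F\subset\Omega$, let $\Sol(F)$ be the space
of vectors that satisfy all checks outside $F$. Expanding the product over $p$, we
find that the law of $u$ under $\pi$ is
\begin{equation}\label{expand}
 \pi(u)=\frac1Z\sum_FZ_F(u),\qquad
 Z_F(u)=\sum_{x\in\Sol(F),\ u(x)=u}\ \prod_{p\in F}\varphi_p(x).
\end{equation}

\subsection{Removal of small faults}

\begin{lemma}\label{Lclean}
There is a function $\rho(w)=Cw^A\ge2R_1$, independent of $g$, with the following
property. Let $\Gamma\ne\emptyset$, $\rho=\rho(|\Gamma|)$ and
$\dist(\Gamma,\Pi)>\rho$. If $x$ violates no check in
$\Gamma^\rho\setminus\Gamma$, then some $y\in\Sol(\Gamma)$ supported in
$\Gamma^{\rho/2}$ agrees with $x$ on $\Gamma^{R_1}$.
\end{lemma}

\begin{proof}
The zero columns in $\Gamma^{R_1}$ can be copied from $x$, and a vector vanishing on
$\Pi$ satisfies \eqref{surf}. So only $H$ matters. The set $\Gamma^{R_1}$ contains
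at most $w=C|\Gamma|$ nodes. Let $\sigma=Cw^A$ be the radius in
Proposition~\ref{Pwire}(ii), and take $\rho\ge2(\sigma+R_1)$.
By the tightness of $H$, there is $y_1$ supported in $\Gamma^\sigma$ such that
$Hy_1$ is the restriction of $Hx$ to $\Gamma$. Then $x'=x+y_1$ has $Hx'=0$ on
$\Gamma^\rho$.

It remains to find $y_2\in\ker H$, supported in $\Gamma^{\sigma+R_1}$, that agrees
with $x'$ on $\Gamma^{R_1}$; then $y=y_1+y_2$ works. If there is none, some vector
$f$ supported in $\Gamma^{R_1}$ has $f\cdot x'=1$ and annihilates all elements of
$\ker H$ supported in $\Gamma^{\sigma+R_1}$. The second property means that $f$
agrees on $\Gamma^{\sigma+R_1}$ with a vector in the image of $H^{\mathsf T}$. By
the tightness of $H^{\mathsf T}$, we have $f=H^{\mathsf T}v$ with $v$ supported in
$\Gamma^{\sigma+R_1}$. Then $f\cdot x'=v\cdot Hx'=0$, a contradiction.
\end{proof}

Call a nonempty set $\Gamma\subset F$ \emph{removable} from $F$ if
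$\dist(\Gamma,(F\setminus\Gamma)\cup\Pi)>\rho(|\Gamma|)$. Call $F$
\emph{irreducible} if it has no removable subset. The next lemma averages over
local symmetries, in the spirit of \cite{Thorngren,BDLT}.

\begin{lemma}\label{Ldec}
If $\Gamma$ is removable from $F$, then
$Z_F(u)=\chi(\Gamma)Z_{F\setminus\Gamma}(u)$, where $\chi(\Gamma)\ge0$ depends
neither on $F$ nor on $u$.
\end{lemma}

\begin{proof}
Let $Y$ be the space of $y\in\Sol(\Gamma)$ supported in $\Gamma^{\rho/2}$, and let
$\bar Y$ be its restriction to $\Gamma^{R_1}$. By Lemma~\ref{Lclean}, each
$x\in\Sol(F)$ restricts to an element of $\bar Y$. Adding an element of $Y$
preserves $\Sol(F)$, $u$, and every $\varphi_p$ with $p\in F\setminus\Gamma$.
So consider the sum of $\prod_{p\in F\setminus\Gamma}\varphi_p(x)$ over the
$x\in\Sol(F)$ with a given $u$ and a given restriction $\bar y\in\bar Y$. It does
not depend on $\bar y$. To obtain $Z_F(u)$ we multiply it by
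$\sum_{\bar y}\prod_{p\in\Gamma}\varphi_p(\bar y)$. To obtain
$Z_{F\setminus\Gamma}(u)$ we multiply it by the number of $\bar y$ that satisfy the
checks in $\Gamma$, which is at least one. Let $\chi(\Gamma)$ be the ratio of these
two factors.
\end{proof}

A removable set $\Gamma$ cannot meet an irreducible subset $F'$ of $F$, since
$\Gamma\cap F'$ would be removable from $F'$. Therefore every maximal sequence of
removals ends at the largest irreducible subset of $F$. We call it $\core F$. The
same sequence removes all of $F\setminus\core F$. Hence this set has empty core,
and
\begin{equation}\label{factor}
 Z_F(u)=Z_{\core F}(u)\,\frac{Z_{F\setminus\core F}(0)}{Z_\emptyset(0)} .
\end{equation}

\subsection{Counting the remaining faults}

A typical $F$ has positive density in the bulk, but the sum over cores is only of
surface order. This is a multiscale entropy estimate of the kind used in
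\cite{FS,Gacs}.

\begin{lemma}\label{Lcount}
There are $\theta_0>0$ and $C$ such that
$\sum_{\Gamma\text{ irreducible}}\theta^{|\Gamma|}\le e^{C\theta N}$ for
$0<\theta\le\theta_0$.
\end{lemma}

\begin{proof}
Consider the complete graph on $\Gamma\cup\{*\}$. An edge between two sites has
their distance as its length. The edge from $p$ to $*$ has length
$\max(1,\dist(p,\Pi))$. Take a minimum spanning tree. It has $|\Gamma|$ edges.

For $r\ge1$, form the graph of all edges of length at most $r$. The number of tree
edges longer than $r$ equals the number of its components that do not contain $*$.
Such a component $\Gamma'$ is not removable, so $\rho(|\Gamma'|)>r$. There are
therefore at most $|\Gamma|(C/r)^{1/A}$ of them. Integrating against $dr/r$ gives
\[
 \sum_{e\in\text{tree}}\log(\text{length of }e)\le C|\Gamma| .
\]
Thus $\theta^{|\Gamma|}$ is at most the product over the tree edges of the weights
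$C\theta\,(\text{length})^{-D-1}$.

The sum of these weights over all possible edges from one site to the others is at
most $C_2\theta$. At $*$ it is at most $C_2\theta N$. Let $f_k$ be the largest, over
sites, of the total weight of the trees of depth at most $k$ rooted there and
avoiding $*$. Then $f_0=1$ and $f_{k+1}\le\exp(C_2\theta f_k)$. So $f_k\le2$ for all
$k$ if $C_2\theta\le1/3$. The trees rooted at $*$ then have total weight at most
$\exp(2C_2\theta N)$.
\end{proof}

A single fault in the auxiliary part may corrupt many wires, so a small core need
not produce few errors on the wires. We use instead that there are few small cores.

\begin{lemma}\label{Lg}
There are a constant $\gamma>0$ and a choice of $g$ such that $|Pu(x)|<\alpha N/8$
whenever $x\in\Sol(\Gamma)$ for an irreducible $\Gamma$ with $|\Gamma|\le\gamma N$.
\end{lemma}

\begin{proof}
The positions of the checks and the notion of irreducibility do not depend on $g$.
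By Lemma~\ref{Lcount}, the number of vectors on the rows of $G$ that are supported
in some irreducible set of size at most $\gamma N$ is at most
$2^{C\gamma N}\theta^{-\gamma N}e^{C\theta N}$. This is at most $2^N$ if we take
first $\theta$ and then $\gamma\le\eta$ small enough.

By Proposition~\ref{Pwire}(i), the vector $\mathrm{in}+\mathrm{out}$ is a linear
function of $Hx$. Adding the first two checks in \eqref{surf}, we get
\[
 \big(g_{e,j}(u_v+z_e)\big)_{e,j}=\Theta(Gx),
\]
with a linear map $\Theta$ that does not depend on $g$. For $x$ as in the lemma, the
right side lies in a set $\mathcal B$, independent of $g$, with
$|\mathcal B|\le2^N$.

Choose $g$ uniformly at random. For a fixed vector $(y_e)$ with $|y|\ge\eta N$, the
probability that $(g_{e,j}y_e)\in\mathcal B$ is at most $2^{N-q'\eta N}$. There are
at most $2^{qN}$ such vectors, and $q'\eta\ge q+2$. So for some $g$ none of these
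events occurs. With this $g$, we have $u_v\ne z_e$ for fewer than $\eta N$ edges.
Finally
\[
 (Pu)_c=\sum_{e\ni c}(u_v+z_e)+\sum_{e\ni c}z_e ,
\]
and the last sum is nonzero for at most $\gamma N$ rows $c$. Hence
$|Pu|<2\eta N=\alpha N/8$.
\end{proof}

This completes the definition of the network. Call $u$ \emph{bad} if
$|Pu|\ge\alpha N/8$.

\begin{proposition}\label{Pgibbs}
For suitable $\beta_0$ and $\delta_0$, condition \eqref{star} implies that there is
$\zeta\in(0,2^{-N/2}]$ with
\[
 \pi(\xi)\ge\zeta\ \ (\xi\in\M),\qquad
 \pi(u)\le2^{N/8}\zeta\ \ (u\in\F^N),\qquad
 \pi(u)\le e^{-4N}\zeta\ \ (u\text{ bad}).
\]
\end{proposition}

\begin{proof}
Put $\zeta=Z^{-1}\sum_{F:\,\core F=\emptyset}Z_F(0)$. For $\xi\in\M$, set $u=\xi$,
$z_e=\xi_v$ and $\mathrm{in}_{e,j}=\mathrm{out}_{e,j}=g_{e,j}\xi_v$. By
Proposition~\ref{Pwire}(i) this extends to an element of $\ker G$. So
$Z_\emptyset(\xi)=Z_\emptyset(0)$ by linearity. Keeping only the sets with empty core
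in \eqref{expand} and using \eqref{factor}, we get $\pi(\xi)\ge\zeta$. In particular
$\zeta\le1/|\M|\le2^{-N/2}$.

The vectors $x$ with prescribed $Gx$ and $u$ form either the empty set or a coset of
$\{x\in\ker G:u(x)=0\}$. This space has $Z_\emptyset(0)$ elements. Hence
$Z_\Gamma(u)\le\theta^{|\Gamma|}Z_\emptyset(0)$ with $\theta=C\varepsilon$. All terms
are nonnegative, so \eqref{factor} and Lemma~\ref{Lcount} give
\[
 \pi(u)\le\zeta\sum_{\Gamma\text{ irreducible}}\frac{Z_\Gamma(u)}{Z_\emptyset(0)}
 \le\zeta e^{C\theta N}.
\]
If $u$ is bad, only sets with $|\Gamma|>\gamma N$ contribute, by Lemma~\ref{Lg}. The
sum is then at most $(\theta/\theta_0)^{\gamma N}e^{C\theta_0N}$. Both upper bounds
follow for small $\varepsilon$.
\end{proof}

\subsection{Lifetime}

\begin{proof}[Proof of Theorem~\ref{T1}]
Start first from $\pi$. The vector $u$ can change only when one of $4N$ synapses is
resampled, and then by at most one bit. Given the update times, the state after
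each update has law $\pi$. So for large $N$ the probability that $u$ is bad at some
time $t\le e^N$ is at most
\begin{equation}\label{hit}
 (1+4Ne^N)\,2^Ne^{-4N}\zeta\le e^{-N}\zeta .
\end{equation}
Otherwise $|P(u_t+u_0)|<\alpha N/4$ for all $t\le e^N$, where $u_t=u(X_t)$. By
\eqref{exp}, $|u_t+u_0|$ then avoids the interval $[\alpha N/4,\alpha N]$. It starts
at zero and moves by unit steps, so
\begin{equation}\label{stay}
 |u_t+u_0|<\alpha N/4\qquad\text{for all }t\le e^N .
\end{equation}
Conditioning on $u_0=\xi$ multiplies the bound \eqref{hit} by at most $1/\zeta$.
Since distinct patterns differ in more than $\alpha N$ bits, \eqref{stay} proves the
theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Put copies of the above network, of various sizes, in disjoint cubes of $\Lambda$.
Call them modules, and let $u^i\in\F^{N_i}$ be the readout of module $i$. Condition
on all variables outside one module, and assign each term of $U$ that involves the
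module to its nearest site in the module. We obtain a perturbation of the same range,
with $\delta_0$ multiplied by at most $(R+1)^D$. After decreasing $\delta_0$,
Proposition~\ref{Pgibbs} therefore holds for all these conditional laws.

Let $\Ent$ denote entropy, measured in bits in this proof. The second bound in
Proposition~\ref{Pgibbs} gives $\Ent(u^i\mid\text{outside})\ge3N_i/8$. The third
bound shows, as above, that \eqref{stay} holds for module $i$ with probability at
least $1-e^{-N_i}$. Since $\alpha\le1/100$, counting the points of a Hamming ball
gives $\Ent(u^i_0\mid X_t)\le N_i/8$ for $t\le e^{N_i}$ and large $N_i$. So for any
set of modules with $e^{N_i}\ge t$,
\begin{equation}\label{add}
 I(t)\ge\Ent\big((u_0^i)_i\big)-\sum_i\Ent(u^i_0\mid X_t)\ge\sum_iN_i/4 .
\end{equation}

Let $L_1$ be a power of two such that all this holds for modules of side at least
$L_1$, and let $C_3=2^{D+2}L_1$. For each integer $0\le j\le\log_2L$ take
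\[
 \big\lceil f(2^j)/(C_3s_j^{D-1})\big\rceil\ \text{ modules of side }\
 s_j=\max(2^{j-3},L_1).
\]
By monotonicity $\sum_j2^jf(2^j)\le2V$. Also $s_j\le2^jL_1$. So the total volume is at
most $\sum_js_j^D+2L_1V/C_3$, which is at most $(L/2)^D$ for large $L$. Placed in order
of decreasing size, these dyadic cubes fit in a dyadic cube of side greater than $L/2$
inside $\Lambda$.

If $1\le r\le L$ and $2^j\le r<2^{j+1}$, then $s_j\ge r/16$ and $f(2^j)\ge f(r)$. Each
module of the $j$-th group has $N_i\ge cs_j^{D-1}$. Applying \eqref{add} to this group
proves the theorem.
\end{proof}

\section{Sum rule for forgetting}

We now prove Theorem~\ref{T2}. Sites are again those of $\Lambda$, and constants depend
on $D,R,b$. We may assume that $R$ is a positive integer. A superscript $W$ denotes
restriction to the variables at a set of sites $W$, and $\KL$ denotes relative
entropy. Since the interactions are bounded, $\pi^W\ge e^{-C|W|}$. Thus
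$\KL(\nu^W\|\pi^W)\le C|W|$ for every law $\nu$.

For $\ell\ge1$ and $s\in\Z/\ell\Z$, define the walls
\[
 W(\ell,s)=\{x\in\Lambda:\ x_i-s\in\{0,\dots,2R-1\}+\ell\Z\ \text{ for some }i\}.
\]
The mean of $|W(\ell,s)|$ over $s$ is at most $2RDV/\ell$. Moreover
\begin{equation}\label{union}
 W(\ell,s)=W(2\ell,s)\cup W(2\ell,s+\ell).
\end{equation}
Given the variables on the walls, $\pi$ is a product over boxes of side at most
$\ell$. The next lemma says that after a time $\exp(C\ell^{D-1})$ almost all that is
remembered can be read from the walls.

\begin{lemma}\label{Lwall}
Let $W=W(\ell,s)$, or let $W=\emptyset$ and $\ell=L$. For any initial law, the law
$\nu_\tau$ of $X_\tau$ satisfies
\[
 \int_0^\infty\big[\KL(\nu_\tau\|\pi)-\KL(\nu_\tau^W\|\pi^W)\big]\,d\tau
 \le Ve^{C\ell^{D-1}} .
\]
\end{lemma}

\begin{proof}
In a box of side at most $\ell$, with any boundary condition, the spectral gap is at
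least $e^{-C\ell^{D-1}}$. This is the standard canonical path bound \cite{Martinelli}:
one changes the variables in lexicographic order, and at most $C\ell^{D-1}$ terms of
the energy straddle the cut at any time. The logarithmic Sobolev constant is at least
the gap divided by $2+\log(1/\pi_{\min})$, where $\pi_{\min}\ge e^{-C\ell^D}$ is the
least weight of a state of the box. For a product chain it is the minimum over the
factors. Both facts are in \cite{DS}.

Apply this given $X^W$, and average over $X^W$. With $f=\nu_\tau/\pi$ and the Dirichlet
form $\mathcal E$ of the dynamics, we get
\[
 \KL(\nu_\tau\|\pi)-\KL(\nu_\tau^W\|\pi^W)
 \le e^{C\ell^{D-1}}\mathcal E(\sqrt f,\sqrt f)
 \le-e^{C\ell^{D-1}}\frac{d}{d\tau}\KL(\nu_\tau\|\pi).
\]
Integrate, and use $\KL(\nu_0\|\pi)\le CV$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
The quantity $I_{\max}(t)$ is at most the maximum of $\KL(\nu_t\|\pi)$ over initial
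states. This relative entropy is nonincreasing in $t$, and the integrand in
Lemma~\ref{Lwall} is nonnegative. Hence
\[
 I_{\max}(t)\le C|W|+Ve^{C\ell^{D-1}}/t .
\]
Taking $W=\emptyset$ gives the second bound in \eqref{cap}. For the first, take
$\ell=\lfloor(\log t/2C)^{1/(D-1)}\rfloor$ and a shift with $|W|\le2RDV/\ell$. If this
$\ell$ is zero, use $I_{\max}\le CV$.

To prove \eqref{sum} we compare all shifts of the walls at all dyadic scales. The
entropy argument is modeled on the converse theorems for priority encoding and
multilevel diversity coding \cite{ABELS,YZ}. Let $X_0\sim\pi$. By reversibility, the
law of $X_0$ given $X_\tau$ is the law at time $\tau$ of the chain started from
$X_\tau$. So the $\pi$-average of the integrand in Lemma~\ref{Lwall}, over deterministic
initial states, is $I(\tau)-I(X_0^W;X_\tau)$.

Let a bar with index $j$ denote the mean over $s$, with $W=W(2^j,s)$. Put
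$\tau_j=\exp\big((C_42^j)^{D-1}\big)$ with $C_4$ large. By Lemma~\ref{Lwall}, for each
$j\ge0$ there is a time $t_j\le\tau_j$ such that, with $I_j=I(t_j)$,
\begin{equation}\label{walls}
 \overline{I(X_0^W;X_{t_j})}^{\,j}\ge I_j-4^{-j}V .
\end{equation}
Let $h_j=\overline{\Ent(X_0^W\mid X_{t_j})}^{\,j}$. By \eqref{walls} and the bound on
the mean size of the walls, both $h_j$ and $I_j$ are at most $C2^{-j}V$. Now
\eqref{union}, subadditivity of entropy and \eqref{walls} give
\begin{align*}
 2h_{j+1}&\ge\overline{\Ent(X_0^W\mid X_{t_{j+1}})}^{\,j}
 =h_j+\overline{I(X_0^W;X_{t_j})}^{\,j}-\overline{I(X_0^W;X_{t_{j+1}})}^{\,j}\\
 &\ge h_j+I_j-I_{j+1}-4^{-j}V .
\end{align*}
Multiply by $2^j$ and sum over $0\le j<k$. We obtain
\[
 I_0+\sum_{j=1}^{k-1}2^{j-1}I_j\le2^kh_k+2^{k-1}I_k+2V\le CV
\]
for every $k$. Since $I$ is nonincreasing and bounded by $CV$,
\[
 \int_0^\infty I\big(e^{r^{D-1}}\big)\,dr
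 \le CC_4V+C_4\sum_{j\ge0}2^jI(\tau_j)\le CV .\qedhere
\]
\end{proof}

\section{Summary and outlook}

\noindent
-- A short-range network with fluctuating synapses can keep a number of bits
proportional to its surface area, for a time exponential in that area. It needs no
fine tuning, and both orders are the best possible.

\medskip\noindent
-- In equilibrium, short-term and long-term memories compete for volume according to
\eqref{sum}. Up to constants, this rule and the cutoff at $r\sim L$ are the only limits
on how much can be retained.

\medskip\noindent
-- Local symmetry does protect the memory, as \cite{Matsui} suggested. The symmetry
used in Lemma~\ref{Lclean} is, however, larger than the $Z(2)$ transformations at single
neurons. It consists of the locally supported elements of $\ker G$ at all scales.

\medskip\noindent
-- Our couplings are not translation invariant, and the constants $K_0$, $L_0$ and
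$1/\delta_0$ are very large. Theorems~\ref{T1} and \ref{T3} make no claim about the
uniform Models I--III of \cite{Matsui}. We do not know whether uniform couplings can
attain \eqref{law}.

\medskip\noindent
-- We have studied retention from a conditioned Gibbs state. How fast a pattern can be
written by stimuli acting on $\Pi$ is open. So is the validity of \eqref{sum} for
initial laws far from equilibrium.

\end{document}
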